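# A SHORT PROOF THAT POLYNOMIAL TRAINABILITY AND BQP-HARD COSTS COEXIST NEAR CLIFFORD CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem gives, for every rational $0<r<1/2$, variational circuits with $D$ parameters whose gradients are inverse polynomial on the cube $[-D^{-r},D^{-r}]^D$ around a Clifford point, although their cost is $\mathsf{BQP}$-hard to estimate on that cube. We give a short, self-contained proof of the whole theorem. The main change is to put every spare parameter on one readout qubit. Random values of these parameters make the mean gradient negligible, while alternating values cancel and expose the hard computation. The same proof determines the exact order of the gradient variance.

## 1 INTRODUCTION

A variational quantum algorithm needs gradients large enough to measure, and on a barren plateau they are exponentially small (McClean et al., 2018). It also needs a cost that classical computers cannot reproduce. Cerezo et al. (2025) observed that many standard ways of meeting the first requirement undermine the second. Gil-Fuster et al. (2024) met both in a learning model by taking the tensor product of a hard circuit and an easily trained one, for instance a string of rotations on one qubit.

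Near a Clifford circuit, the question depends on the width of the parameter region. Lerch et al. (2024) showed that, with $D$ Pauli rotations, the cost can be approximated classically at most points of a cube of width $O(D^{-1/2})$. Meyer et al. (2026) found numerical evidence for polynomially decaying gradients on wider cubes and asked for a proof. For a hardware-efficient ansatz, Senge (2026, Section 10.30.8) reports worst-case hardness at width $D^{-r}$ for every rational $r<1$, obtained by adding up small rotations, together with large derivatives on boxes of width $0.01/D$.

The closest work is Anonymous (2026), whose Theorem 6.1 combines hardness with gradient moments over the entire cube. Its circuit has a hard block in which $T$ gates are split into small rotations, a readout qubit, and spectator qubits that set the rate of gradient decay. An observable with three Pauli terms couples them. We take this architecture, the number of spectators, and the second-moment calculation from that paper. Decay through a product of cosines also appears in Cerezo et al. (2021), and parameter choices that cancel to the identity appear in Grant et al. (2019).

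**Our contributions.** We prove all five parts of that theorem. Three changes to the construction remove most of the original argument.

1. **The readout receives all spare parameters.** The original readout has $\Theta(D^r)$ parameters, whose sum concentrates at zero. The variance is then obtained from the difference of two nearly equal products, using fourth-order expansions. Our readout has $\Theta(D)$ parameters, so the mean gradient is superpolynomially small and the variance follows from the second moment. These parameters also supply the required non-Clifford coordinates. Dummy parameters and identity padding both disappear.

2. **The readout angles cancel at the hard point.** The cost there does not depend on the spectators. The padding loop that made their contribution small is therefore unnecessary.

3. **The hard point is dyadic from the outset.** We make $D$ and $D^r$ powers of two and approximate only the number $\pi/4$. This removes the arctangent angle and the second, rounded point, along with the higher-order parameter-shift and Lipschitz bounds used to compare the two points.

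**Scope.** The theorem asserts that a suitable family exists, and we prove it with a modified family. The sharper bounds in Section 6 refer to this family.

## 2 NOTATIONS

Let $R_V(x)=e^{-\mathrm ixV/2}$ for $V\in\{X,Y,Z\}$. Angles of consecutive rotations about one axis add, and $T=e^{\mathrm i\pi/8}R_Z(\pi/4)$. A Pauli-rotated Clifford (PRC) circuit and its cost are

$$U(\boldsymbol\theta)=R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1,\qquad C(\boldsymbol\theta)=\langle0|U(\boldsymbol\theta)^\dagger HU(\boldsymbol\theta)|0\rangle,$$

with one-qubit rotations, Clifford unitaries $W_j$, and Hermitian $H$. We write $\mathbb E_\tau$ and $\mathrm{Var}_\tau$ for mean and variance under $\boldsymbol\theta\sim\mathrm{Unif}([-\tau,\tau]^D)$, and $\operatorname{sinc}x=(\sin x)/x$.

A Clifford+$T$ circuit $Q$ is a list of Hadamard, $S$, $S^\dagger$, CNOT, $T$ and $T^\dagger$ gates. Its description length $s\ge1$ bounds its numbers of gates and qubits. Let $p(Q)$ be the probability that its output qubit $o$ reads 1 on the all-zero input. Distinguishing $p(Q)\ge2/3$ (yes) from $p(Q)\le1/3$ (no) is $\mathsf{BQP}$-hard, by the definition of $\mathsf{BQP}$ over this gate set.

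To show that an estimation task is $\mathsf{BQP}$-hard, we map $Q$ in deterministic polynomial time to an instance and a rational threshold. Every estimate within the allowed error must lie above the threshold in the yes case and below it in the no case. This is a many-one reduction to the associated gap problem. A bounded-error classical polynomial-time estimator would then give $\mathsf{BQP}\subseteq\mathsf{BPP}$.

## 3 CONSTRUCTION OF THE CIRCUIT FAMILY

Fix positive integers $u,v,\mu$ with $r=u/v<1/2$, and put $\lambda=\mu/(3\ln2)$. Asymptotic statements refer to $D\to\infty$ and are uniform in $Q$.

### 3.1 SIZE PARAMETERS

Let $D$ be the smallest of $2^v,2^{2v},2^{3v},\dots$ such that

$$D\ge8(sK+M),\qquad\text{where}\quad K=D^r,\quad M=\mu K^2\log_2D. \tag{1}$$

Since $2r<1$, we have $M=o(D)$. Hence Eq. (1) holds once $D$ exceeds a constant and $D^{1-r}\ge16s$, which gives $16s\le D=O(s^{1/(1-r)})$. The numbers $D$, $K$ and $M$ are even integers. The width $\sigma=D^{-r}=1/K$ satisfies

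$$M\sigma^2=3\lambda\ln D,\qquad M\sigma^4=o(1). \tag{2}$$

### 3.2 THE CIRCUIT AND THE OBSERVABLE

Rewrite each $T^\dagger$ in $Q$ as $S^\dagger T$, and let $t\le s$ be the resulting number of $T$ gates. The circuit $U_Q(\boldsymbol\theta)$, with $\boldsymbol\theta=(\boldsymbol\phi,\boldsymbol\vartheta,\boldsymbol\beta)$, acts in turn on three disjoint registers.

- **Hard block.** Run $Q$ with each $T$ replaced by $K$ consecutive $Z$ rotations. Their angles are $\beta_1,\dots,\beta_{tK}$.
- **Spectators.** Apply $R_Y(\vartheta_j)$ to a new qubit $a_j$, for $j=1,\dots,M$.
- **Readout.** Apply $R_Y(\phi_1),\dots,R_Y(\phi_L)$ to one new qubit $a_0$, where $L=D-tK-M$.

The number $L$ is even, and $L\ge7D/8$ by Eq. (1). At most $s+M+1\le D$ qubits have been used, and we add idle qubits to make exactly $D$. Merging adjacent Clifford gates puts $U_Q$ in PRC form with $D$ parameters, and $U_Q(0)$ is Clifford.

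The observable is

$$H_Q=\tfrac14\,(2P-Z_o-PZ_o),\qquad P=X_{a_0}Z_{a_1}\cdots Z_{a_M}. \tag{3}$$

Its norm is at most 1 by the triangle inequality. A joint eigenvector with $P=1$ and $Z_o=-1$ shows that $\|H_Q\|=1$.

### 3.3 THE COST AND ITS DERIVATIVE

Put

$$\Phi=\sum_{\ell=1}^L\phi_\ell,\qquad F=\prod_{j=1}^M\cos\vartheta_j,\qquad h=-\langle Z_o\rangle\in[-1,1],$$

where $h$ depends only on $\boldsymbol\beta$. The state $R_Y(x)|0\rangle$ has $\langle X\rangle=\sin x$ and $\langle Z\rangle=\cos x$, so $\langle P\rangle=F\sin\Phi$. Because the registers are in a product state,

$$C_Q=\frac h4+\frac{2+h}4\,F\sin\Phi,\qquad G:=\partial_{\phi_1}C_Q=\frac{2+h}4\,F\cos\Phi. \tag{4}$$

All $L$ readout derivatives equal $G$.

## 4 GRADIENT SCALING ACROSS INITIALIZATION WIDTHS

The spectators determine the second moment of $G$.

**Theorem 4.1 (Transition profile).** *For any widths $\tau=\tau_D>0$ tending to zero,*

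$$\mathbb E_\tau[G^2]=\Theta\!\left(\exp\left[-\tfrac13M\tau^2+O(M\tau^4)\right]\right). \tag{5}$$

*In particular,*

$$\mathbb E_\tau[G^2]=\begin{cases}\Theta(1),&\tau=D^{-1/2},\\ \Theta(D^{-\lambda}),&\tau=D^{-r},\\ D^{-\lambda D^{2(r-r')}(1+o(1))},&\tau=D^{-r'}\text{ with fixed }0<r'<r.\end{cases} \tag{6}$$

The proof is in Appendix A.1.

The readout makes the mean of $G$ negligible. At width $\sigma$, the angle $\Phi$ has variance of order $D^{1-2r}$, so $\cos\Phi$ averages out.

**Proposition 4.2 (Variance).** *We have $|\mathbb E_\sigma G|\le\exp(-\Omega(D^{1-2r}))$, and hence $\mathrm{Var}_\sigma(G)=\Theta(D^{-\lambda})$.*

The proof is in Appendix A.2.

## 5 A RATIONAL HARD POINT

Round $\sum_{j=0}^{D-1}(-1)^j/(2j+1)$ to a nearest multiple $\alpha$ of $1/D$. The alternating series bound gives

$$|\alpha-\pi/4|\le\frac1{2D+1}+\frac1{2D}\le\frac1D. \tag{7}$$

Define $\boldsymbol\theta^\star$ by

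$$\phi^\star_\ell=(-1)^\ell\alpha\sigma,\qquad\vartheta^\star_j=\sigma,\qquad\beta^\star_i=\alpha\sigma. \tag{8}$$

At this point $\Phi=0$, because $L$ is even. By Eq. (2) and $\ln\cos\sigma=-\sigma^2/2+O(\sigma^4)$, the spectator product $F$ equals

$$A:=(\cos\sigma)^M=(1+o(1))\,D^{-3\lambda/2}. \tag{9}$$

Equation (4) thus reduces to

$$C_Q(\boldsymbol\theta^\star)=\frac{h(\boldsymbol\beta^\star)}4,\qquad G(\boldsymbol\theta^\star)=A\left(\frac12+C_Q(\boldsymbol\theta^\star)\right)\in\left[\frac A4,\frac{3A}4\right]. \tag{10}$$

**Theorem 5.1 (Hardness).** *We have $C_Q(\boldsymbol\theta^\star)>1/16$ on yes-instances and $C_Q(\boldsymbol\theta^\star)<-1/16$ on no-instances. It is $\mathsf{BQP}$-hard to estimate $C_Q(\boldsymbol\theta^\star)$ within $1/20$, and also to estimate $G(\boldsymbol\theta^\star)$ within $A/20$.*

The proof is in Appendix A.3.

## 6 MAIN RESULT

**Theorem 6.1.** *Let $r\in(0,1/2)$ be rational, let $\mu$ be a positive integer, and put $\lambda=\mu/(3\ln2)$. From any Clifford+$T$ circuit $Q$ of description length $s$, one can compute in deterministic polynomial time a PRC cost $C_Q$ and a rational point $\boldsymbol\theta^\star$ such that the following hold.*

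1. *There are $D=O(s^{1/(1-r)})$ parameters and $D$ qubits. The unitary $U_Q(0)$ is Clifford. The observable has exactly three Pauli terms and norm 1.*

2. *Under uniform initialization on $[-D^{-r},D^{-r}]^D$,*
$$\mathbb E\big[(\partial_{\phi_1}C_Q)^2\big]=\Theta(D^{-\lambda}),\qquad\mathrm{Var}(\partial_{\phi_1}C_Q)=\Theta(D^{-\lambda}),\qquad\mathbb E\|\nabla C_Q\|_2^2=\Omega(D^{1-\lambda}).$$
*So there is no exponential barren plateau by either the second-moment or the variance criterion.*

3. *The second moment of $\partial_{\phi_1}C_Q$ obeys Eqs. (5) and (6). It is of constant order at width $D^{-1/2}$, inverse polynomial at width $D^{-r}$, and superpolynomially small at width $D^{-r'}$ whenever $0<r'<r$.*

4. *The point $\boldsymbol\theta^\star$ lies in $[-D^{-r},D^{-r}]^D$, has $O(\log D)$ fractional bits per coordinate, and satisfies*
$$\|\boldsymbol\theta^\star\|_1=\Theta(D^{1-r}),\qquad\big(\partial_{\phi_1}C_Q(\boldsymbol\theta^\star)\big)^2=\Theta(D^{-3\lambda}).$$
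*At least $7D/8$ of its coordinates are at distance between $(\pi/14)D^{-r}$ and $(2\pi/7)D^{-r}$ from the set $(\pi/2)\mathbb Z$ of Clifford angles.*

5. *Estimating $C_Q(\boldsymbol\theta^\star)$ within $1/20$ is $\mathsf{BQP}$-hard. So is estimating $\partial_{\phi_1}C_Q(\boldsymbol\theta^\star)$ within $A/20=\Theta(D^{-3\lambda/2})$. If $\mathsf{BQP}\not\subseteq\mathsf{BPP}$, neither task has a bounded-error classical polynomial-time algorithm.*

The proof is in Appendix A.4.

**Remark.** Each item implies the corresponding item of Theorem 6.1 in Anonymous (2026). The statements differ as follows.

| Quantity | Anonymous (2026) | Here |
|---|---|---|
| Gradient variance | $\Omega(D^{-\lambda-2r}\log D)$ | $\Theta(D^{-\lambda})$ |
| Expected squared gradient norm | $\Omega(D^{-\lambda})$ | $\Omega(D^{1-\lambda})$ |
| Coordinates counted in item 4 | $D/2$, for large $D$ | $7D/8$, always |
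| Tolerated cost error | $1/100$ | $1/20$ |
| Tolerated gradient error, as a fraction of the gradient | at most $1/24$ | at least $1/15$ |

## 7 LIMITATIONS

As in the original theorem, hardness holds at a chosen point, and nothing is claimed about the difficulty of a random one. The family also remains artificial. Its idle qubits serve only the qubit count, as the original dummy qubits do. Its readout angles cancel at the hard point, as the original padding pairs $TT^\dagger$ do. Item 4 therefore describes where the point lies, while the hardness comes from the embedded circuit.

## 8 CONCLUSION

With the spare parameters on the readout qubit, the coexistence theorem reduces to Eq. (4), the average of a cosine, and one gate-approximation bound. The argument leaves open whether the cost can also be hard at a typical point of the cube.

## AI USE STATEMENT

The proofs and text were produced by an AI system. They have not been formally verified.

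## REPRODUCIBILITY STATEMENT

No numerical computation is used. Sections 3 and 5 and Appendix A contain the whole argument, which assumes no lemma of Anonymous (2026).

## A PROOFS

### A.1 Proof of Theorem 4.1

If $x$ is uniform on $[-\tau,\tau]$, then $\mathbb E\,e^{\mathrm imx}=\operatorname{sinc}(m\tau)$ for $m=1,2$. Independence gives

$$\mathbb E_\tau\cos(m\Phi)=\operatorname{sinc}(m\tau)^L. \tag{11}$$

Since $L$ is even,

$$\mathbb E_\tau\cos^2\Phi=\tfrac12\big(1+\operatorname{sinc}(2\tau)^L\big)\in[\tfrac12,1].$$

In Eq. (4), the factor $(2+h)/4$ lies in $[1/4,3/4]$, and $F$ is independent of $\Phi$. So $\mathbb E_\tau[G^2]$ lies between $1/32$ and $9/16$ times

$$\mathbb E_\tau[F^2]=\left(\frac{1+\operatorname{sinc}(2\tau)}2\right)^M=\left(1-\frac{\tau^2}3+O(\tau^4)\right)^M.$$

This proves Eq. (5). For $\tau=D^{-\rho}$, Eq. (2) turns the exponent in Eq. (5) into

$$-\lambda D^{2(r-\rho)}\ln D\,\big(1+O(D^{-2\rho})\big).$$

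This is $o(1)$ for $\rho=1/2$ and $-\lambda\ln D+o(1)$ for $\rho=r$. For $\rho=r'$ it gives the last case of Eq. (6). □

### A.2 Proof of Proposition 4.2

The factor $(2+h)F/4$ has absolute value at most 1 and is independent of $\Phi$. By Eq. (11) and $L\ge7D/8$,

$$|\mathbb E_\sigma G|\le\operatorname{sinc}(\sigma)^L=\left(1-\frac{\sigma^2}6+O(\sigma^4)\right)^L=\exp(-\Omega(D^{1-2r})).$$

Since $r<1/2$, the squared mean is negligible compared with $\mathbb E_\sigma[G^2]=\Theta(D^{-\lambda})$. □

### A.3 Proof of Theorem 5.1

Since $K\sigma=1$, the hard block at $\boldsymbol\beta^\star$ is $Q$ with each $T$ replaced by $R_Z(\alpha)$. By Eq. (7), $\|R_Z(\alpha)-R_Z(\pi/4)\|\le1/(2D)$. Replace the gates one at a time and use the triangle inequality, as in Bernstein & Vazirani (1997). Up to a global phase, the output state moves by at most $t/(2D)$ in norm, so $\langle Z_o\rangle$ moves by at most $t/D\le1/16$. By Eq. (10),

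$$\big|4C_Q(\boldsymbol\theta^\star)-(2p(Q)-1)\big|\le\tfrac1{16}.$$

The promise gives $2p(Q)-1\ge\frac13$ or $2p(Q)-1\le-\frac13$. As $\frac13-\frac1{16}>\frac14$, the stated gap follows. A cost estimate within $1/20$ therefore decides the instance, with threshold 0.

By Eq. (10), a gradient estimate within $A/20$ exceeds $A/2+A/80$ on yes-instances and is below $A/2-A/80$ on no-instances. Any rational within $A/80$ of $A/2$ is thus a valid threshold. To obtain one in polynomial time, use the cosine series to compute a rational $c\in[0,1]$ within $2^{-M}/(40M)$ of $\cos\sigma$. Since $\cos\sigma\ge1/2$, we have $|c^M-A|\le2^{-M}/40\le A/40$, so $c^M/2$ works. □

### A.4 Proof of Theorem 6.1

The circuit has $O(D)$ gates, and $D$, $K$, $M$ and $\alpha$ are computed by exact arithmetic in time polynomial in $s$. Item 1 was checked in Section 3. Items 2 and 3 follow from Theorem 4.1, Proposition 4.2 and $\|\nabla C_Q\|_2^2\ge LG^2$. Item 5 is Theorem 5.1.

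For item 4, Eq. (7) gives $|\alpha-\pi/4|\le1/16<\pi/28$, so $\pi/14<\alpha<2\pi/7<1$. Every coordinate of $\boldsymbol\theta^\star$ has magnitude $\alpha\sigma$ or $\sigma$. Hence the point lies in the cube and has $\ell_1$ norm $\Theta(D^{1-r})$. Its coordinates are multiples of $1/(DK)$, so they have at most $(1+r)\log_2D$ fractional bits. The $D-M\ge7D/8$ readout and hard-block coordinates have magnitude $\alpha\sigma<1/2<\pi/4$, so their distance from $(\pi/2)\mathbb Z$ is exactly $\alpha D^{-r}$. Finally, Eqs. (9) and (10) give $G(\boldsymbol\theta^\star)^2=\Theta(D^{-3\lambda})$. □
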